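\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Feedback Diagonalization Theorems\\ for Discrete Linear Ensemble Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete linear ensemble system is a sequence of scalar systems $\dot x_n=a_nx_n+b_nu$, here with $a_n>0$, that share one input $u$. An infinite version of Ackermann's formula gives a candidate feedback law for prescribed negative poles $\lambda_n$. Bosnich and Chen found necessary conditions and sufficient conditions for this law to be bounded and to make the closed-loop generator diagonalizable. We give short, self-contained proofs of both theorems. They rest on one partial fraction expansion and on a bound for the square of the eigenvector matrix, and they treat the state spaces $\ell^p$, $c_0$ and (for necessity) $c$ together. The proofs also give a little more. With the $a_n$ in decreasing order, uniform exponential decay of $(a_n/|b_n|)$ is necessary without a lower bound on $a_{n+1}/a_n$. Among the sufficient conditions, the summability hypothesis on the poles can be relaxed to two-sided bounds on $\prod_{m<n}|\lambda_m|/a_m$.
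\end{abstract}

\section{Introduction}

In ensemble control, one input has to serve a whole population of dynamical systems, as when a single field acts on an inhomogeneous family of spins \cite{LK}. Stabilizing an infinite population by feedback is delicate, because the location of the closed-loop poles does not decide stability. One remedy is to make the closed-loop generator similar to a diagonal operator with negative entries. Bosnich and Chen \cite{BC} recently proved two theorems on when this can be done, one giving necessary conditions and the other sufficient conditions. The purpose of this paper is to prove both more simply. We first fix the setting, which is theirs.

\subsection{Problem formulation}

Let $X$ be one of the complex sequence spaces $\ell^p$ ($1\le p\le\infty$), $c$ or $c_0$, indexed by $\N=\{1,2,\dots\}$. The last two carry the sup norm. We write $e_n$ for the unit vectors and $e_n^*$ for the coordinate functionals. Fix $b=(b_n)\in X$ and a bounded sequence of \emph{positive} numbers $(a_n)$, convergent if $X=c$. The ensemble is
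\[
\dot x_n(t)=a_nx_n(t)+b_nu(t),\qquad n\in\N .
\]
A feedback $u=kx$ with $k\in X^*$ produces the closed-loop system
\begin{equation}\label{eq:loop}
\dot x(t)=T_kx(t),\qquad T_k:=A+bk,\qquad A:=\diag(a_1,a_2,\dots).
\end{equation}

\begin{definition}
System \eqref{eq:loop} is \textbf{stable} if $\sup_{t\ge0}\|e^{tT_k}\|<\infty$, and \textbf{asymptotically stable} if in addition every solution tends to zero. The operator $T_k$ is \textbf{diagonalizable} if $T_k=PDP^{-1}$, where $P$, $P^{-1}$ and $D$ are bounded operators on $X$ and $D$ is diagonal.
\end{definition}

In \cite{BC} the entries of $D$ are also required to list the discrete spectrum of $T_k$. We do not use this in the proof of necessity, and it holds for the diagonalization that we construct.

\subsection{Literature review}

The problem goes back to Chen \cite{Chen}, who introduced the feedback law used below and studied stabilization with the poles $-a_n$. General negative poles were treated in \cite{BC}, whose proofs are the only ones we know of the two theorems. Feedback for other classes of linear ensembles is studied in \cite{GKR,SW}.

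The eigenvectors of $T_k$ form a weighted Cauchy matrix. The inversion of finite Cauchy matrices by interpolation is classical \cite{Sch}. Belov, Mengestie and Seip \cite{BMS} studied boundedness and invertibility of infinite ones between weighted $\ell^2$ spaces, with explicit criteria when the nodes are assumed to be exponentially sparse. Baranov and Yakubovich \cite{BY} studied completeness for rank-one perturbations of normal operators with lacunary spectrum. Our proofs do not depend on these results.

\subsubsection{Results from the prior work}

If some $k\in X^*$ places the spectrum of $T_k$ in the closed left half-plane, then the $a_n$ are distinct and tend to zero, and no $b_n$ vanishes \cite[Theorem 2.1]{Chen}. We quote this fact only in the Conclusion.

Let $\lambda=(\lambda_n)$ be a sequence of negative numbers, and put
\[
\mu_n:=-\lambda_n,\qquad d_n:=a_n+\mu_n,\qquad \Lambda:=\diag(\lambda_1,\lambda_2,\dots).
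\]
Chen's extension of Ackermann's formula is the sequence $k(\lambda)=(k_n)$ given by
\begin{equation}\label{eq:k}
k_n:=-\frac{d_n\pi_n}{b_n},\qquad \pi_n:=\prod_{m\ne n}\frac{a_n+\mu_m}{a_n-a_m}.
\end{equation}
The statement $k(\lambda)\in X^*$ means that \eqref{eq:k} is defined (the $a_n$ are distinct, the $b_n$ are nonzero, and the partial products have finite limits) and that $x\mapsto\sum_nk_nx_n$ is a bounded functional on $X$. This series then converges absolutely for each $x\in X$.

\begin{definition}
A positive sequence $(y_n)$ \textbf{uniformly exponentially decays} if there are $\alpha>0$ and $r\in(0,1)$ with $y_m/y_n\le\alpha r^{m-n}$ whenever $m\ge n$.
\end{definition}

The conditions of \cite{BC}, with their original labels, are as follows.
\begin{itemize}
\item[(C1)] $(a_n)$ and $(\mu_n)$ uniformly exponentially decay with $\alpha=1$.
\item[(C2)] $(|b_n|)$ uniformly exponentially decays.
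\item[(C3)] The sequence $g_n:=d_n/|b_n|$ uniformly exponentially decays.
\item[(C4)] The sequence $h_n:=a_n/|b_n|$ uniformly exponentially decays.
\item[(C5)] The ratios $\mu_n/a_n$ lie between two positive constants.
\item[(C5*)] $\gamma_n\le\mu_n/a_n\le\omega_n$ for all $n$, where $(\omega_n-1)$ and $(1/\gamma_n-1)$ are positive and summable.
\end{itemize}
Theorem 1.4 of \cite{BC} says that if $k(\lambda)\in X^*$ and $T_{k(\lambda)}$ is diagonalizable, then (C1)--(C3) hold, and so do (C4) and (C5) when $\inf_na_{n+1}/a_n>0$. Theorem 1.5 of \cite{BC} says that (C1)--(C4) and (C5*) imply $k(\lambda)\in X^*$ and, for $X\ne c$, diagonalizability.

\begin{remark}[Labelling]\label{rem:order}
The conditions depend on the order of the terms. As in \cite[\S2]{BC}, we list $(a_n)$ and $(\mu_n)$ in nonincreasing order. This loses nothing when $k(\lambda)\in X^*$. Indeed, choose $n$ with $2a_n>\sup_ma_m$. The factors $1+d_m/(a_n-a_m)$ of $\pi_n$ then have modulus greater than one, so convergence forces them to tend to one. Hence $d_m\to0$, the factors eventually exceed $1+d_m/a_n$, and $\sum_md_m<\infty$. So both sequences can be sorted, and for every $n$,
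\[
-b_nk_n=a_n\prod_{m}\Big(1+\frac{\mu_m}{a_n}\Big)\Big/\prod_{m\ne n}\Big(1-\frac{a_m}{a_n}\Big)\ne0,
\]
with absolutely convergent products. Thus reordering $\lambda$ leaves $k(\lambda)$ unchanged, and reordering the pairs $(a_n,b_n)$ conjugates $T_{k(\lambda)}$ by an isometry of $X$.
\end{remark}

\subsection{Main results}

Two questions guide the proofs.
\begin{itemize}
\item[(Q1)] Is there a single mechanism, valid in every state space, that turns diagonalizability into (C2), (C3) and (C4)?
\end{itemize}
There is: the square of the eigenvector matrix has bounded entries, and no cancellation occurs in computing them. This leads to \cite[Theorem 1.4]{BC}, with (C4) freed from the additional hypothesis.

\begin{theorem}\label{thm:nec}
Let $\lambda$ be a negative sequence such that $k(\lambda)\in X^*$ and $T_{k(\lambda)}$ is diagonalizable. Then, with the labelling of Remark \ref{rem:order}, conditions \textup{(C1)--(C4)} hold. If $\inf_na_{n+1}/a_n>0$, then \textup{(C5)} holds too.
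\end{theorem}

\begin{itemize}
\item[(Q2)] How much of (C5*) does the converse need?
\end{itemize}
The following is enough.
\begin{itemize}
\item[(C5$'$)] The products $R_n:=\prod_{m<n}\mu_m/a_m$ lie between two positive constants.
\end{itemize}
Under (C5*) we have $0<\prod_m\gamma_m\le R_n\le\prod_m\omega_m<\infty$. The next theorem therefore contains \cite[Theorem 1.5]{BC}.

\begin{theorem}\label{thm:suff}
Let $\lambda$ be a negative sequence, let every $b_n$ be nonzero, and assume \textup{(C1)}, \textup{(C2)}, \textup{(C4)} and \textup{(C5$'$)}. Then $k(\lambda)\in\ell^1$, so $k(\lambda)\in X^*$ for every $X$. If $X=\ell^p$ with $1\le p\le\infty$, or $X=c_0$, then $T_{k(\lambda)}$ is similar to $\Lambda$.
\end{theorem}

\begin{corollary}\label{cor:stab}
Under the hypotheses of Theorem \ref{thm:suff}, system \eqref{eq:loop} with $k=k(\lambda)$ is stable for every $X$. It is asymptotically stable exactly when $X$ is neither $\ell^\infty$ nor $c$.
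\end{corollary}

The simplification has three sources.
\begin{enumerate}
\item Squaring the eigenvector matrix gives (C2)--(C4) at once. This replaces the separate row and column estimates and the two combinatorial arguments of \cite[Propositions 2.2 and 2.3]{BC}. The averaging step involved is borrowed from the usual proof of the Datko--Pazy theorem \cite[Theorem V.1.8]{EN}.
\item One scalar identity, Lemma \ref{lem:pf}, supplies the eigenvectors, their normalization and the inverse of the eigenvector matrix. It replaces the spectral theorems quoted in \cite{BC}, the Cauchy inversion formula, and the convergence proofs for truncated operators \cite[Lemma 2.4 and Proposition 3.5]{BC}. Its finite form is classical, and the monotonicity used to pass to the limit was observed in \cite[Proposition 3.3]{Chen}.
\item An entrywise bound replaces the norm estimates of \cite[Propositions 3.3 and 3.4]{BC}. Chen used such a bound for the poles $-a_n$ \cite[Theorems 2.4 and 2.5]{Chen}.
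\end{enumerate}
From \cite{BC} we keep the explicit eigenvectors and the comparison of their entries with ratios of $|b_n|$ and of $g_n$. We also keep the use of the product $\theta_j$ below (the reciprocal of theirs) to normalize the eigenvectors and to obtain (C1) and (C5), and the symmetry between open-loop and closed-loop poles.

Theorem \ref{thm:nec} is proved in \S\ref{sec:nec}. Theorem \ref{thm:suff} and its corollary are proved in \S\ref{sec:suff}.

\section{Proof of Theorem \ref{thm:nec}}\label{sec:nec}

Write $k=k(\lambda)$ and $T=T_k$. Both theorems start from the following identities.

\begin{lemma}\label{lem:pf}
Let $(a_n)$ and $(\mu_n)$ be positive, with $(a_n)$ strictly decreasing. Suppose that the products $\pi_n$ converge and that $\sum_nd_n|\pi_n|<\infty$. Then, for $j\in\N$ and $s>0$,
\begin{equation}\label{eq:pf}
\sum_n\frac{d_n\pi_n}{a_n+\mu_j}=1,\qquad
\sum_n\frac{d_n\pi_n}{(a_n+\mu_j)(a_n+s)}=\frac1{s+a_j}\prod_{m\ne j}\frac{s-\mu_m}{s+a_m}.
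\end{equation}
\end{lemma}

The summability hypothesis holds when $k\in X^*$, because $d_n\pi_n=-k_nb_n$. Define a vector $v_j\in X$ and a functional $w_j\in X^*$, each with $j$th entry one, by
\[
v_j:=\frac{d_j}{b_j}(A+\mu_j)^{-1}b,\qquad w_j:=\frac{d_j}{k_j}\,k(A+\mu_j)^{-1}.
\]
The $v_j$ are the columns of the matrix $V$ with entries
\begin{equation}\label{eq:V}
V_{ij}=\frac{b_i}{b_j}\cdot\frac{a_j+\mu_j}{a_i+\mu_j}.
\end{equation}
The first identity in \eqref{eq:pf} says that $kv_j=-d_j/b_j$, and therefore
\begin{equation}\label{eq:eig}
Tv_j=\lambda_jv_j .
\end{equation}
The second, at $s=\mu_j$, gives
\begin{equation}\label{eq:theta}
\theta_j:=w_jv_j=\frac{d_j}{\pi_j}\sum_n\frac{d_n\pi_n}{(a_n+\mu_j)^2}
=\prod_{m\ne j}\frac{(a_j-a_m)(\mu_j-\mu_m)}{(a_j+\mu_m)(\mu_j+a_m)}.
\end{equation}
Every factor of this product lies in $[0,1]$: this is clear for $m>j$, and the factor is symmetric in $j$ and $m$. In particular, $0\le\theta_j\le1$.

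Diagonalizability enters only through the next proposition.

\begin{proposition}\label{prop:bounds}
Suppose that $T=PDP^{-1}$ with $D$ diagonal, and let $M:=\|P\|\,\|P^{-1}\|$. Then:
\begin{enumerate}
\item $\theta_n\ge1/M$ for all $n$.
\item $\sum_j|V_{mj}|\,|V_{jn}|\le M^2$ for all $m$ and $n$.
\end{enumerate}
\end{proposition}

We deduce the theorem now, and prove the lemma and the proposition in \S\ref{sub:pf} and \S\ref{sub:bounds}.

\begin{proof}[Proof of \textup{(C1)} and \textup{(C5)}]
Keeping only the factor $m=n+1$ of $\theta_n$, we get
\[
\frac1M\le\Big(1-\frac{a_{n+1}}{a_n}\Big)\Big(1-\frac{\mu_{n+1}}{\mu_n}\Big)
\Big(1+\frac{\mu_{n+1}}{a_n}\Big)^{-1}\Big(1+\frac{a_{n+1}}{\mu_n}\Big)^{-1}.
\]
The four factors lie in $[0,1]$, so each is at least $1/M$. The first two give (C1) with $r=1-1/M$. The last two give $\mu_{n+1}\le Ma_n$ and $a_{n+1}\le M\mu_n$. If $a_{n+1}\ge r_0a_n$ for some $r_0>0$ and all $n$, then $\mu_{n+1}/a_{n+1}\le M/r_0$ and $\mu_n/a_n\ge r_0/M$, which proves (C5).
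\end{proof}

\begin{proof}[Proof of \textup{(C2)--(C4)}]
For $i\ge j$ we have $a_i\le a_j$ and $\mu_i\le\mu_j$, so \eqref{eq:V} gives
\[
|V_{ij}|\ge\frac{|b_i|}{|b_j|},\qquad
|V_{ji}|=\frac{|b_j|}{|b_i|}\cdot\frac{a_i+\mu_i}{a_j+\mu_i}\ge\max\Big\{\frac{g_i}{g_j},\frac{h_i}{h_j}\Big\}.
\]
Let $(y_n)$ be any of $(|b_n|)$, $(g_n)$, $(h_n)$. Item 2 of Proposition \ref{prop:bounds}, with $m$ and $n$ exchanged for the last two sequences, yields
\begin{equation}\label{eq:avg}
(m-n+1)\,\frac{y_m}{y_n}=\sum_{j=n}^m\frac{y_m}{y_j}\cdot\frac{y_j}{y_n}\le M^2\qquad\text{for } m\ge n .
\end{equation}
Thus $y_m\le M^2y_n$ for $m\ge n$, and $y_{n+L}\le y_n/2$ for $L:=\lceil2M^2\rceil$. Consequently
\[
y_m/y_n\le M^2\,2^{-\lfloor(m-n)/L\rfloor}\le2M^2\,\big(2^{-1/L}\big)^{m-n}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:pf}}\label{sub:pf}

\begin{proof}
Let $N\ge j$, and let $\pi_n^N$ be the product defining $\pi_n$, restricted to $m\le N$. Computing the residues at the simple poles $s=-a_n$ gives the partial fraction expansion
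\[
\frac1{s+a_j}\prod_{m\le N,\ m\ne j}\frac{s-\mu_m}{s+a_m}
=\sum_{n\le N}\frac{d_n\pi_n^N}{a_n+\mu_j}\cdot\frac1{s+a_n}.
\]
Multiplying by $s$ and letting $s\to\infty$ gives $\sum_{n\le N}d_n\pi_n^N/(a_n+\mu_j)=1$. The factors of $\pi_n$ with $m>n$ exceed one, so $|\pi_n^N|\le|\pi_n|$ for $n\le N$. Both identities in \eqref{eq:pf} now follow by dominated convergence as $N\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bounds}}\label{sub:bounds}

\begin{proof}[Proof of item 1]
By \eqref{eq:eig}, $\lambda_j$ is an eigenvalue of $D$, so it is the diagonal entry of $D$ at some index $i(j)$. Then $\xi:=Pe_{i(j)}$ and $\varphi:=e_{i(j)}^*P^{-1}$ satisfy $\varphi\xi=1$, $T\xi=\lambda_j\xi$ and $\varphi T=\lambda_j\varphi$. The last two equations read
\[
(A+\mu_j)\xi=-(k\xi)\,b,\qquad \varphi(A+\mu_j)=-(\varphi b)\,k .
\]
Hence $\xi=\sigma_jv_j$ and $\varphi=\tau_jw_j$ for some scalars $\sigma_j,\tau_j$. Since $\sigma_j\tau_j\theta_j=\varphi\xi=1$ and $\tau_j=\varphi e_j$, we obtain
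\begin{equation}\label{eq:vP}
v_j=\theta_j\tau_j\,Pe_{i(j)},\qquad |\tau_j|\le\|P^{-1}\| .
\end{equation}
Therefore $1=V_{jj}\le\|v_j\|\le M\theta_j$.
\end{proof}

\begin{proof}[Proof of item 2]
No $\theta_j$ vanishes, so by \eqref{eq:theta} the $\mu_j$ are distinct, and hence so are the indices $i(j)$. As $\theta_j\le1$, it follows from \eqref{eq:vP} that $\|Vx\|\le M\|x\|$ for every finitely supported $x$. Let $x$ be $v_n$ truncated after $N$ entries. Then $\|x\|\le\|v_n\|\le M$, and the $m$th entry of $Vx$ satisfies
\[
\Big|\sum_{j\le N}V_{mj}V_{jn}\Big|\le\|Vx\|\le M^2 .
\]
By \eqref{eq:V}, every term of this sum is a positive multiple of $b_m/b_n$. We may therefore move the modulus inside the sum and let $N\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:suff}}\label{sec:suff}

Since $\mu_n/a_n=R_{n+1}/R_n$, condition (C5$'$) implies (C5). Choose $C\ge1$ and $r\in(0,1)$ such that, for all $m\ge n$,
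\begin{equation}\label{eq:const}
R_n\le C,\qquad \frac1C\le\frac{\mu_n}{a_n}\le C,\qquad \frac{a_m}{a_n}\le r^{m-n},\qquad
\max\Big\{\frac{|b_m|}{|b_n|},\frac{h_m}{h_n}\Big\}\le Cr^{m-n}.
\end{equation}
We will show that the matrix $V$ of \eqref{eq:V} diagonalizes $T$. Two estimates are needed.

\begin{proposition}\label{prop:est}
The products $\pi_n$ converge and form a bounded sequence, and $|V_{ij}|\le C(1+C)\,r^{|i-j|}$ for all $i$ and $j$.
\end{proposition}

It follows that $|k_n|\le(1+C)h_n\sup_m|\pi_m|$, so $k\in\ell^1$ by (C4). This is the first assertion of the theorem. It also makes Lemma \ref{lem:pf} and \eqref{eq:eig} available.

By (C5), the hypotheses of the theorem remain true when $(a_n)$ and $(\mu_n)$ are exchanged. So Proposition \ref{prop:est}, with other constants, and Lemma \ref{lem:pf} apply equally to
\[
\pi_n':=\prod_{m\ne n}\frac{\mu_n+a_m}{\mu_n-\mu_m},\qquad V'_{ij}:=\frac{b_i}{b_j}\cdot\frac{d_j}{\mu_i+a_j}.
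\]

Now let $X=\ell^p$ with $1\le p\le\infty$, or $X=c_0$. The matrix $V$ is the sum of its diagonals, and the diagonal $i-j=l$ is a weighted shift of norm at most $C(1+C)r^{|l|}$ on $X$. Thus $V$ is a bounded operator on $X$. So are $V'$, $\Pi:=\diag(\pi_n)$ and $\Pi':=\diag(\pi'_n)$. These operators, like $T$ and $\Lambda$, act by matrices whose rows are uniformly bounded in $\ell^1$. Since $X\subseteq\ell^\infty$, Fubini's theorem shows that they compose by matrix multiplication. In particular, \eqref{eq:eig} says that $TV=V\Lambda$.

\begin{proposition}\label{prop:inv}
The operator $\Pi'V'\Pi$ is a two-sided inverse of $V$.
\end{proposition}

Hence $T=V\Lambda V^{-1}$, which is the second assertion of the theorem. It remains to prove the two propositions and the corollary.

\subsection{Proof of Proposition \ref{prop:est}}

\begin{proof}
Extract $\mu_m/a_m$ from each factor of $\pi_n$ with $m<n$. By \eqref{eq:const},
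\[
|\pi_n|=R_n\prod_{m<n}\frac{1+a_n/\mu_m}{1-a_n/a_m}\prod_{m>n}\frac{1+\mu_m/a_n}{1-a_m/a_n}
\le C\prod_{l\ge1}\Big(\frac{1+Cr^l}{1-r^l}\Big)^2<\infty .
\]
This also proves convergence, because the factors with $m>n$ exceed one. Next, $d_j\le(1+C)\min\{a_j,\mu_j\}$. Dropping either term of the denominator $a_i+\mu_j$ in \eqref{eq:V} therefore gives
\[
|V_{ij}|\le(1+C)\min\Big\{\frac{|b_i|}{|b_j|},\frac{h_j}{h_i}\Big\}\le C(1+C)\,r^{|i-j|}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:inv}}

\begin{proof}
At $s=\mu_i$, the right side of the second identity in \eqref{eq:pf} is zero if $i\ne j$, and is $1/(d_j\pi'_j)$ if $i=j$. Hence
\[
(\Pi'V'\Pi V)_{ij}=\pi'_i\,\frac{b_id_j}{b_j}\sum_n\frac{d_n\pi_n}{(a_n+\mu_j)(a_n+\mu_i)}=\delta_{ij},
\]
that is, $\Pi'V'\Pi V=I$. Exchanging $(a_n)$ and $(\mu_n)$ gives $\Pi V\Pi'V'=I$, and so $\Pi(V\Pi'V'\Pi)=\Pi$. No $\pi_n$ vanishes, so $\Pi$ is injective and $V\Pi'V'\Pi=I$.
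\end{proof}

\subsection{Proof of Corollary \ref{cor:stab}}

\begin{proof}
For $X\ne c$ we have $e^{tT}=Ve^{t\Lambda}V^{-1}$ and $\|e^{t\Lambda}\|\le1$, which gives stability. The flow on $c$ is the restriction of the flow on $\ell^\infty$, so it is stable too. Further, $e^{t\Lambda}x\to0$ for finitely supported $x$, and such $x$ are dense in $c_0$ and in $\ell^p$ for $p<\infty$. On $\ell^\infty$ and $c$, the range of $T$ lies in $c_0$, so $x(t)-x(0)\in c_0$. The solution starting at $(1,1,\dots)$ therefore has norm at least one for all $t$.
\end{proof}

\section{Conclusion}

We have derived both theorems of Bosnich and Chen from the partial fraction identities \eqref{eq:pf} and the matrix $V$. If $T_{k(\lambda)}$ is diagonalizable, then $V^2$ has bounded entries, and averaging turns this into exponential decay. Conversely, under the hypotheses of Theorem \ref{thm:suff}, $V$ and its explicit inverse are norm-convergent sums of weighted shifts on $\ell^p$ and $c_0$.

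Bosnich and Chen close by asking whether stabilizability alone forces (C2) and (C4). For $X=\ell^p$ with $p<\infty$, the same averaging step shows that it does. Suppose that $\|e^{tT_k}\|\le K$ for some $k\in X^*$ and all $t\ge0$. By \cite[Theorem 2.1]{Chen}, the $b_n$ are nonzero and we may list the $a_n$ in strictly decreasing order. The vector $x=\int_0^\infty e^{-a_nt}e^{tT_k}e_n\,dt$ has norm at most $K/a_n$ and solves $(a_n-T_k)x=e_n$. The $n$th equation gives $kx=-1/b_n$, and the others give $x_m=b_m/(b_n(a_m-a_n))$. Hence
\[
\sum_{m>n}\Big|\frac{b_m}{b_n}\Big|^p+\sum_{m<n}\Big(\frac{h_n}{h_m}\Big)^p\le\sum_{m\ne n}|a_nx_m|^p\le K^p\qquad\text{for all } n .
\]
Take $y_n=|b_n|^p$ or $y_n=h_n^p$, and put $M=1+K^p$. In the sum in \eqref{eq:avg}, one ratio is then at most $M$ and the other has sum at most $M$. So \eqref{eq:avg} holds, and (C2) and (C4) follow. This argument does not cover the spaces with the sup norm.

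Our proofs of Theorems \ref{thm:nec} and \ref{thm:suff} use that the poles are real, most visibly in the absence of cancellation in $V^2$. Which form do the two theorems take for complex poles in the left half-plane?

\end{document}
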